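# Bootstrapping First-Price Pacing Equilibrium with Many Buyers at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-price pacing equilibrium (FPPE) describes budget management in first-price ad auctions. Liao and Kroer (2024a) showed how to bootstrap the pacing multipliers from $t$ observed items when the number $n$ of buyers is fixed, no buyer is degenerate, and a consistent Hessian estimate is available. We give a bootstrap that needs none of these three conditions. Suppose budgets are of order $1/n$, spending elasticities are bounded and Hölder-$1/2$, payments have a well-conditioned covariance, and each buyer is either exactly degenerate or separated from degeneracy. Then our bootstrap estimates the joint error distribution of all $n$ log-multipliers, uniformly over rectangles, to within $O((n\log^5 t/t)^{1/4})$. For $n\log^5 n\le t\le n^2$ we prove that no estimator achieves a better rate, including the power of the logarithm. We also construct simultaneous confidence intervals that are uniformly valid without any separation condition.

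## 1 Introduction

The bootstrap estimates sampling variability by recomputing a statistic on resampled data. This makes it attractive for auction platforms, which usually observe one market equilibrium and cannot rerun the market.

We study the bootstrap for FPPE (Conitzer et al., 2022), in which a platform scales each advertiser's bids by a pacing multiplier so that budgets are respected. Liao and Kroer (2024a) began this study. They showed that ordinary resampling can fail if some buyer is *degenerate*, meaning unpaced but with no budget left. Their main result, Theorem 4, gives a consistent bootstrap for markets without such buyers. It uses an estimated Hessian and a stepsize.

That theory fixes the number of buyers and lets the number of items grow. On a platform with many advertisers, however, each may win only a modest number of items, and the Hessian can have far more entries than there are observations. We ask how many items per buyer the bootstrap needs. We make three contributions.

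**A bootstrap that needs only polylogarithmically many items per buyer.** Theorem 1 is a finite-sample error bound. In the markets described in the abstract, it gives consistency whenever $t/(n\log^5 n)\to\infty$. For a fixed market, the method is consistent under twice continuous differentiability alone (Corollary 1).

**A matching lower bound.** Theorem 2 shows that this rate is minimax optimal among all estimators of the sampling distribution.

**Simultaneous intervals for general FPPE.** Theorem 3 gives explicit intervals for all multipliers. They remain valid when any number of buyers are arbitrarily close to degenerate.

| Result | Buyers | Degenerate buyers | Hessian estimate, stepsize | Guarantee |
|---|---|---|---|---|
| Liao–Kroer, Thm 4 | fixed $n$ | excluded | needed | consistency, no rate |
| Liao–Kroer, Thm 6 | fixed $n$ | allowed | needed | pointwise coverage |
| Theorems 1 and 2 | $n=o(t/\log^5t)$ | allowed | not needed | minimax rate |
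| Theorem 3 | $n=o(t/\log^5t)$ | allowed, also nearly degenerate | not needed | uniform coverage |

**Notations.** We write $\|\cdot\|$ for the sup norm of a vector and the largest absolute row sum of a matrix. Products, ratios, minima and inequalities of vectors are coordinatewise, and a scalar added to a vector is added to every entry. The items $\theta^1,\dots,\theta^t$ are i.i.d. from $P$, with empirical measure $P_t$. For independent multinomial weights $W$, put $P_t^b=t^{-1}\sum_\tau W_\tau\delta_{\theta^\tau}$. Probability given the items is $\mathbb P^b$. Throughout, $n\ge2$ and $t\ge3$.

**Bootstrap consistency.** A *rectangle* is a product of intervals of any type. We compare laws by
$$d_{\mathcal R}(L,L')=\sup_{R\text{ rectangle}}|L(R)-L'(R)|.$$
For fixed markets we also use the notion of Liao and Kroer: the conditional law converges in probability in the bounded Lipschitz metric.

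Related work is discussed in App A.1.

## 2 Review of FPPE

Buyer $i\in[n]$ has budget $b_i>0$ and value $v_i(\theta)$ for item $\theta$. Values are bounded, and we choose the unit of money so that $v_i\in[0,1]$. With multiplier $\beta_i=e^{y_i}$, buyer $i$ bids $e^{y_i}v_i(\theta)$. For an item distribution $Q$, define
$$\Phi_Q(y)=\int\max_i e^{y_i}v_i(\theta)\,dQ(\theta).$$
This function is convex. Its subgradients at $y$ are the payment vectors obtained by dividing each item among its highest bidders.

In these coordinates, the dual Eisenberg–Gale (EG) programs for the limit and the observed FPPE are (Conitzer et al., 2022; Liao and Kroer, 2023)
$$y^*=\arg\min_{y\le0}\ \Phi_P(y)-b^\top y,\qquad y^\gamma=\arg\min_{y\le0}\ \Phi_{P_t}(y)-b^\top y.\tag{1}$$
Let $\beta^*,\beta^\gamma$ be the multipliers and $s^*,s^\gamma$ the equilibrium payments. If ties make $s^\gamma$ non-unique, any measurable choice is allowed. In both markets $s\le b$, and $s_i<b_i$ forces $y_i=0$. The linear Fisher market (LFM) is (1) without the constraint.

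We summarize each buyer's status by
$$g^*=y^*+1-s^*/b,\qquad g^\gamma=y^\gamma+1-s^\gamma/b.$$
Buyer $i$ is paced if $g_i^*<0$, has leftover budget if $g_i^*>0$, and is degenerate if $g^*_i=0$. The effective number of items per buyer is
$$m=t\min\{1/n,\ b_1,\dots,b_n\}.$$

### 2.1 Smoothness Assumptions

**Assumption 1 (SMO).** There are $K\ge1$ and a nondecreasing function $\omega\ge0$ such that, for $\|y-y^*\|<1/K$, the function $\Phi_P$ is twice continuously differentiable and $A(y)=\mathrm{Diag}(b)^{-1}\nabla^2\Phi_P(y)$ satisfies
$$\|A(y)\|\le K,\qquad \|A(y)-A(y^*)\|\le\omega(\|y-y^*\|).$$

Write $A=A(y^*)$. The entry $A_{ij}$ is an elasticity: the response of buyer $i$'s spending, as a fraction of its budget, to $\log\beta_j$. For a fixed market, the smoothness assumption of Liao and Kroer implies SMO for some $K$ and some $\omega$ with $\omega(0+)=0$.

Let $X_i(\theta)$ be buyer $i$'s payment for $\theta$ in the limit FPPE. Put $\Sigma=t^{-1}\mathrm{Cov}(X/b)$ and $J=\{i:s_i^*\ge b_i/2\}$.

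**Assumption 2 (VAR).** For some $\sigma\in(0,1]$, we have $\Sigma_{JJ}\succeq(\sigma^2/m)I$.

App A.2 verifies both assumptions, with constants independent of $n$, for markets in which each item attracts a bounded number of bidders. A buyer may still compete with all other buyers. Below, $C$ denotes constants depending only on $K$.

> **Goal.** From one observed market, estimate the joint law of $h^\gamma=y^\gamma-y^*$, with an error bound that is explicit in $n$ and $t$.

## 3 Bootstrapping FPPE

### 3.1 A Recentered Bootstrap for Many Buyers

For $g\in\mathbb R^n$ and $k>0$, let $\mathcal C^\pm(g,k)$ be the product cone whose $i$-th factor is
$$\mathbb R\ \text{ if } g_i<-k,\qquad \{0\}\ \text{ if } g_i>k,\qquad \mathbb R_\pm\ \text{ if }|g_i|\le k.$$
Here $\mathbb R_-=(-\infty,0]$ and $\mathbb R_+=[0,\infty)$. For such a cone $\mathcal C$, define
$$h^b[\mathcal C]\in\arg\min_{h\in\mathcal C,\ \|h\|\le1}\ \Phi_{P^b_t}(y^\gamma+h)-(s^\gamma)^\top h.\tag{2}$$
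Our estimator is
$$h^b=h^b[\mathcal C^-(g^\gamma,\kappa)],\qquad \beta^b=\beta^\gamma e^{h^b},\qquad \kappa=\frac{\log t}{\sqrt m}.$$
It solves the EG program on resampled items, with budgets replaced by observed payments. Buyers with clear leftover budget are held fixed. Borderline buyers are capped at their observed multipliers.

Define the set of *nearly degenerate* buyers and the exposure of the others to them by
$$N=\{i:0<|g_i^*|\le2\kappa\},\qquad \chi=\max_{i\in J\setminus N}\sum_{j\in N}|A_{ij}|,$$
where an empty sum or maximum is zero. Exactly degenerate buyers are not in $N$. With the absolute constant $C_0$ of App B.2, put
$$\Delta=\frac{\log t}{\sigma}\left\{\Big(\frac{\log t}{m}\Big)^{1/4}+\omega\Big(C_0\sqrt{\frac{\log t}{m}}\Big)\right\}.$$

**Theorem 1.** Assume SMO and VAR. With probability at least $1-C/\sqrt t$,
$$\sup_{R\text{ rectangle}}\big|\mathbb P^b(h^b_{N^c}\in R)-\mathbb P(h^\gamma_{N^c}\in R)\big|\le C\Big(\Delta+\frac{\chi\log t}{\sigma}\Big).$$
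In particular, suppose $N=\emptyset$, $\omega(x)=K\sqrt x$, $\sigma\ge1/K$ and $\min_ib_i\ge1/(Kn)$. Then the law of the whole vector $h^\gamma$ is estimated with $d_{\mathcal R}$-error at most
$$C\Big(\frac{n\log^5t}{t}\Big)^{1/4}.\tag{3}$$
Proof in App B.4.

The bound (3) tends to zero exactly when $t/(n\log^5n)\to\infty$. The term in $\chi$ is small when each buyer meets nearly degenerate rivals in few of its auctions (App A.2). Section 3.3 covers the buyers in $N$ themselves.

For a fixed market we obtain the conclusion of Theorem 4 of Liao and Kroer (2024a) without strict complementarity, a Hessian estimate or a stepsize. VAR is not needed.

**Corollary 1.** Fix a market in which $\Phi_P$ is twice continuously differentiable near $y^*$. As $t\to\infty$, the conditional law of $\sqrt t(\beta^b-\beta^\gamma)$ consistently estimates the limit law of $\sqrt t(\beta^\gamma-\beta^*)$. Proof in App B.4.

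We outline the argument. Fixed-dimensional proofs expand the empirical payments uniformly over a neighborhood of $y^*$. This approach breaks down with many buyers. If a buyer's closely contested items all involve different rivals, then lowering just those rivals' multipliers hands it every one of these items, while its population payment barely changes.

We instead build a candidate equilibrium from the uncontested items only. It is conditionally independent of the contested items, so an expansion near this one point suffices. A comparison lemma then shows that the true equilibrium is close to the candidate. Finally, an anti-concentration inequality for the nonlinear equilibrium map turns sup-norm errors into errors over rectangles.

### 3.2 Failure of All Estimators with Too Few Items

For $\nu\in[1/2,1]$, let $\mathcal M_\nu(n,K)$ be the class of $n$-buyer markets that satisfy SMO with $\omega(x)=Kx^\nu$, VAR with $\sigma=1/K$, $\min_i b_i\ge1/(Kn)$, and $\min_i|g_i^*|\ge1/2$. Membership does not depend on $t$.

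**Theorem 2.** There are absolute constants $K,c,n_0>0$ with the following property. Let $n\ge n_0$ and $n\log^2n\le t\le n^2$. For every estimator $\hat L$ based on the budgets and observed values, some market in $\mathcal M_\nu(n,K)$ satisfies
$$\mathbb P\left(d_{\mathcal R}\big(\hat L,\mathrm{Law}(h^\gamma)\big)\ge c\min\Big\{1,\ \Big(\frac{n\log n}{t}\Big)^{\nu/(2\nu+1)}\log n\Big\}\right)\ge\frac12 .$$
Proof in App B.5.

For $\nu=1/2$ this matches (3), because $\log t\le2\log n$ in this range. For Lipschitz elasticities ($\nu=1$), consistency in this range still requires $t/(n\log^4n)\to\infty$. Passing to that class can therefore save at most one logarithm in the sample size.

### 3.3 Confidence Regions for General FPPE

We now drop all conditions on $g^*$. Capping the borderline buyers pushes every bootstrap multiplier down, and giving them a floor pushes every multiplier up. The two versions bracket the unknown law. Using the same weights for both, set
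$$h^{b+}=h^b[\mathcal C^+(g^\gamma,\kappa)],\qquad T^b=\max\{\|h^b\|,\|h^{b+}\|\}.$$
Let $\hat c$ be the conditional $(1-\alpha)$-quantile of $T^b$.

**Theorem 3.** Assume SMO and VAR, and let $\alpha\in(0,1)$. Then
$$\mathbb P\big(\beta_i^\gamma e^{-\hat c}\le\beta_i^*\le\beta_i^\gamma e^{\hat c}\ \text{ for all } i\big)\ge1-\alpha-C\Delta.$$
If $\alpha\ge t^{-1/2}$ and $\Delta\le1/C$, then $\hat c\le C\sqrt{\log t/m}$ with probability at least $1-C/\sqrt t$. If $\min_i|g_i^*|>2\kappa$ and some buyer is paced, the coverage is also at most $1-\alpha+C\Delta$. Proof in App B.6.

Each bootstrap draw costs two convex programs, and no test inversion is required.

## 4 Bootstrapping Fisher Market Equilibrium

The *ordinary bootstrap* solves (1) with $P_t^b$ in place of $P_t$ and subtracts $y^\gamma$. Away from degeneracy it agrees with our estimator with high probability. This also covers LFM, where scaling all budgets shifts $y^*$ and $y^\gamma$ by the same constant.

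**Corollary 2.** Assume SMO and VAR. Theorem 1 holds for the ordinary bootstrap, with $N=\emptyset$, in each of two cases:

1. an FPPE with $\min_i|g_i^*|>2\kappa$;
2. an LFM whose budgets are scaled so that $y^*\le-1$, with $m$ computed after scaling.

Proof in App B.6.

## 5 Future Directions

Our bounds are useful for growing $n$ when $K$ stays bounded. They do not address markets where every buyer bids seriously on every item and elasticities grow with $n$. For Lipschitz elasticities, the exact minimax rate remains open. Nonstationary arrivals and an empirical study of (2) are also natural next steps.

## Appendix A Omitted Main Text

### A.1 Related Work

**Inference in market equilibria.** Liao, Gao and Kroer (2023) and Liao and Kroer (2023, 2024b) derive limit laws for LFM and FPPE with a fixed number of buyers. Liao and Kroer (2024a) is the closest work to ours. Lemma 1 below is a quantitative version of the monotonicity arguments of Conitzer et al. (2022).

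**Bootstrapping constrained estimators.** Andrews (2000) established bootstrap failure at a boundary. Remedies in fixed dimension include Fang and Santos (2019), Hong and Li (2020) and Li (2023). Our estimator combines two known devices: recentering (Hall and Horowitz, 1996) and selecting nearly active constraints by a threshold (Andrews and Soares, 2010). Corollary 1 is in the spirit of this literature. Our main contribution is the analysis with many buyers and its optimality.

**High-dimensional approximation.** Chernozhukov et al. (2022) obtain a bound of the same form as (3) for sample means. For means, faster rates are now known (Chernozhukov et al., 2026; Lopes and Masini, 2026). Theorem 2 rules out such an improvement for estimating the law in our class. Multipliers resemble sample quantiles, for which the exponents $3/4$ and $1/4$ go back to Bahadur (1966) and Singh (1981). Sup-norm expansions in growing dimension are known for local bases (Cattaneo et al., 2024) and for smooth pairwise-comparison likelihoods (Gao et al., 2023). The EG objective is nonsmooth and constrained, and its Hessian can be dense. Our conditioning step plays the role of the leave-one-out step in the latter work.

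### A.2 Examples of Markets with Many Buyers

Fix $D$. Each item is targeted by a random set $T$ of at most $D$ buyers, with $\mathbb P(i\in T)\le Db_i$. Other buyers have value zero. Given $T$, the log-values have a $C^2$ density $f_T$ on $\mathbb R^T$, supported in $[-D,0]^T$, whose derivatives of order at most two are bounded by $D$. Then
$$\partial_i\Phi_P(y)=\sum_{T\ni i}\mathbb P(T)\int e^{u_i}\,1\{u_i=\max_{j\in T}u_j\}\,f_T(u-y_T)\,du.$$
Differentiating $f_T$ under the integral gives SMO with $K=K(D)$ and $\omega(x)=Kx$. Hence SMO also holds with $\omega(x)=K\sqrt x$.

The same formula gives $|A_{ij}|\lesssim\mathbb P(i,j\in T)/b_i$. If $T$ is a uniformly random pair, then $\chi\lesssim|N|/n$.

For VAR, let $q_i=PX_i^2$. At most one coordinate of $X$ is nonzero, so Cauchy–Schwarz gives
$$\mathrm{Cov}(X_J)=\mathrm{Diag}(q_J)-s^*_J(s_J^*)^\top\succeq\Big(1-\sum_{i\in J}\frac{(s_i^*)^2}{q_i}\Big)\mathrm{Diag}(q_J),\qquad \frac{(s_i^*)^2}{q_i}\le P(X_i>0).$$
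On $J$ we also have $q_i\ge b_i/(4D)$. Suppose budgets are of order $1/n$. Then $\sigma$ is bounded below if buyers outside $J$ win a fixed fraction of the items. It is also bounded below if the prices paid by each buyer have coefficient of variation bounded away from zero.

## Appendix B Proofs

### B.1 Comparison Results for the EG Objective

**Lemma 1.** Let $Q$ have finite support. Let $y$ minimize $\Phi_Q(y)-c^\top y$ on a box $[l,u]$, and let $y'$ minimize $\Phi_Q(y)-c'^\top y$ on $[l',u']$. Assume $l\le l'$ and $u\le u'$, with infinite endpoints allowed. Let $\eta\ge0$. If $c_i'>0$ and $c_i\le e^\eta c_i'$ whenever $u_i>l_i'$, then $y\le y'+\eta$.

*Proof.* Suppose $a=\max_i(y_i-y_i')>\eta$, and let $S$ be the set of maximizers. For $i\in S$,
$$l_i\le l_i'\le y_i'<y_i\le u_i\le u_i'.$$
So the subgradients $s,s'$ that certify optimality satisfy $s_i\le c_i$ and $s_i'\ge c_i'$ on $S$.

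Consider an item with positive price on which a member of $S$ is a highest bidder at $y'$. At $y$ its price is $e^a$ times as large, and all its highest bidders are in $S$. Hence
$$e^a\sum_Sc_i'\le e^a\sum_Ss_i'\le\sum_Ss_i\le\sum_Sc_i\le e^\eta\sum_Sc_i',$$
a contradiction. ∎

Under SMO, the left and right partial derivatives of $\Phi_P$ agree at each $y$ near $y^*$. So ties at a positive price have probability zero, and $s(y)=\nabla\Phi_P(y)$ has entries
$$s_i(y)=P\big[e^{y_i}v_i\,1\{i\text{ is a highest bidder at }y\}\big].$$
This is nonincreasing in $y_j$ for $j\ne i$. Also, $s(y+x)=e^xs(y)$ for scalars $x$. Therefore $\Gamma=I-A/K$ has nonnegative entries and row sums $1-s_i^*/(Kb_i)$. These sums are at most $1$, and at most $1-1/(2K)$ on $J$.

Call $\pi(u)=(\pi_i(u_i))_i$ a *clipping map* if each $\pi_i$ is nondecreasing and $1$-Lipschitz, $\pi_i(0)=0$, and $\pi_i\equiv0$ for $i\notin J$. We write the linearized equilibrium conditions in the normal-map form of Robinson (1992):
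$$h=\pi(u),\qquad K(u-h)=z-Ah.\tag{4}$$

**Lemma 2.** For each $z\in\mathbb R^n$, (4) has a unique solution $u=U_\pi(z)$, $h=h_\pi(z)$. Both maps vanish at $0$ and are nondecreasing in $z$ and in $\pi$. They are $3$-Lipschitz and $2$-Lipschitz, respectively. Their $J$-coordinates depend only on $z_J$.

*Proof.* System (4) says $h=\pi(z/K+\Gamma h)$ and $u=z/K+\Gamma h$. The right side of the first equation is a contraction in $h$ with factor $1-1/(2K)$. It is nondecreasing in $h$, $z$ and $\pi$. It is $1/K$-Lipschitz in $z$ and involves only $z_J$. All claims follow by iterating from $h=0$. ∎

The next lemma adapts the Mills-ratio argument of Nazarov (2003), as presented by Chernozhukov et al. (2017), to the nonlinear map $h_\pi$. A *lower orthant* is a product of intervals unbounded below, and an *upper orthant* is a product of intervals unbounded above. Every rectangle is the intersection of one of each.

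**Lemma 3.** Assume VAR and let $Z\sim\mathcal N(0,\Sigma)$. For every clipping map $\pi$, every lower or upper orthant $O$, and every $\eta>0$,
$$\mathbb P\big(1_O(h_\pi(Z-\eta))\ne1_O(h_\pi(Z+\eta))\big)\le C\eta\sqrt{m\log n}/\sigma .$$

*Proof.* Replacing $\pi(x)$ by $-\pi(-x)$ and $Z$ by $-Z$ if necessary, assume $O=\prod O_i$ is a lower orthant. Each $\pi_i^{-1}(O_i)$ is empty, all of $\mathbb R$, or a half-line with finite endpoint $a_i$. Let $J'\subset J$ index the last case. The claim is trivial if some preimage is empty or if $J'=\emptyset$. Otherwise write $U=U_\pi$ and
$$F(z)=\max_{i\in J'}\,(U_i(z)-a_i).$$
By Lemma 2, the event in question implies $|F(Z)|\le3\eta$.

For $i\in J$ and $x>0$, put $\delta=U(z+xe_i)-U(z)\ge0$. The equation $u=z/K+\Gamma\pi(u)$ gives $\delta_i\ge x/K$. It also gives $\delta_j\le(1-1/(2K))\max_{k\in J}\delta_k$ for $j\in J\setminus\{i\}$. Thus
$$\delta_i=\max_{j\in J}\delta_j\ge x/K.\tag{5}$$

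By VAR, $Z_J$ has the law of $Z'+\sigma m^{-1/2}\zeta$, with $\zeta$ standard normal and independent of $Z'$. Let $E_i$ be the event that $i$ is the smallest index attaining $F(Z)$. Condition on $Z'$ and $\zeta_{-i}$. By (5), $E_i$ corresponds to an upper half-line of values of $\zeta_i$, with endpoint $x_0\in[-\infty,\infty]$. The part of this half-line where $|F(Z)|\le3\eta$ has length at most $d=6K\eta\sqrt m/\sigma$.

Let $\varphi$ and $\Psi$ be the standard normal density and tail function, and let $L=\sqrt{2\log n}$. For $x\ge0$, Mills' inequality $\varphi(x)\le(1+x)\Psi(x)$ implies $\varphi(x)\le(1+L)\Psi(x)+1/n$. So the conditional probability of $E_i\cap\{|F(Z)|\le3\eta\}$ is at most
$$d\,\varphi(\max(x_0,0))\le d\,\big[(1+L)\,\mathbb P(E_i\mid Z',\zeta_{-i})+1/n\big].$$
Take expectations and sum over the disjoint events $E_i$. The total is at most $d(2+L)$. ∎

### B.2 Expansion of the Empirical Payments

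Fix $\ell$ with $\max(1,\log n)\le\ell\le\log t$, and put
$$r=\sqrt{\ell/m},\qquad \epsilon=r\big(\sqrt r+\omega(C_0r)\big).$$
"With high probability" (w.h.p.) means with probability at least $1-Ce^{-\ell}$. The symbol $O(\epsilon)$ denotes a quantity of sup norm at most $C\epsilon$. In App B.2 and B.3 we assume
$$m\ge\log^5t,\qquad t\ge t_0(K),\qquad \epsilon/r\le c_0(K),\tag{6}$$
with $t_0$ large and $c_0$ small. Then $\kappa\le1/4$, and $\kappa/r\ge\sqrt{\log t}$ exceeds any required constant. Since $1/t\le b_i/m$, we also have
$$\Lambda:=\frac{\ell\log t}{t}\le b_ir^{3/2}\quad\text{for all }i.$$

With probability $1-C/t$, the weights satisfy $\sum_\tau W_\tau^2\le3t$ and $\max_\tau W_\tau\le2\log t$. The first bound is Chebyshev's inequality, as $\sum_\tau W_\tau^2$ has mean and variance at most $2t$. The second follows from $\mathbb Ee^{W_1}\le e^{e-1}$.

In this subsection we condition on such a $W$. Let $w$ be either $W$ or the all-ones vector, and let $P^w$ be the corresponding weighted empirical measure. Bernstein's inequality gives an absolute constant $C_1$ such that, for any fixed $f$ with $|f|\le1$ and $Pf^2\le b_i$,
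$$\mathbb P\big(|(P^w-P)f|>C_1b_ir\big)\le2e^{-2\ell}.\tag{7}$$
Set $C_0=12C_1$ and $\rho=6C_1r$. By (7), the vector $\xi^w=(P-P^w)X/b$ has norm at most $C_1r$ w.h.p.

Call an item *contested* if its price at $y^*$ is positive and at least two buyers bid at least $e^{-4\rho}$ times that price. Let $M$ be the set of contested items. Let $\mathcal G$ be the $\sigma$-field that records which sampled items lie in $M$, together with all sampled items outside $M$. Given $\mathcal G$, the contested items are i.i.d. from $P(\cdot\mid M)$.

**Lemma 4.** Let $f$ be a $\mathcal G$-measurable random function with $|f|\le1$, $f=0$ outside $M$, and $P|f|\le Cb_ir$. Then $|(P^w-P)f|\le Cb_ir^{3/2}$ with probability at least $1-Ce^{-2\ell}$.

*Proof.* We may assume $p=P(M)>0$. By Bernstein's inequality, outside a $\mathcal G$-measurable event of probability $Ce^{-2\ell}$,
$$|P^w(M)-p|\le C\big(\sqrt{p\ell/t}+\Lambda\big),\qquad \sum_\tau w_\tau^21_M(\theta^\tau)\le C(tp+\ell\log^2t).$$
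The conditional mean of $P^wf$ is $P^w(M)Pf/p$. Since $P|f|\le p$, it differs from $Pf$ by at most $C(\sqrt{P|f|\,\ell/t}+\Lambda)$. The conditional variance is at most
$$\frac{P|f|}{pt^2}\sum_\tau w_\tau^21_M(\theta^\tau)\le C\Big(\frac{P|f|}{t}+\frac{\ell\log^2t}{t^2}\Big).$$
Bernstein's inequality given $\mathcal G$ therefore bounds the deviation from the conditional mean by $C(\sqrt{P|f|\,\ell/t}+\Lambda)$ as well. This is at most $Cb_ir^{3/2}$. ∎

Define the functions of the item
$$f_i(h)=\beta_i^*v_i\,1\{i\text{ is a highest bidder at }y^*+h\},$$
and take $X_i=f_i(0)$, which holds almost surely. If $\|h\|\le2\rho$, then $f_i(h)-X_i$ vanishes outside $M$. Both $|f_i(h)-X_i|$ and $X_i1_M$ are at most $f_i(5\rho e_i)-f_i(-5\rho e_i)$. Moreover $Pf_i(xe_i)=e^{-x}s_i(y^*+xe_i)$ has derivative at most $Cb_i$ for $|x|\le5\rho$. Hence
$$P|f_i(h)-X_i|\le Cb_ir,\qquad P(X_i1_M)\le Cb_ir.\tag{8}$$

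**Lemma 5.** Let $L\ge1$ depend only on $K$. Let $\bar h$ be $\mathcal G$-measurable with $\|\bar h\|\le\rho$. Then w.h.p., for all $h$ with $\|h-\bar h\|\le L\epsilon$ and all $s\in\partial\Phi_{P^w}(y^*+h)$,
$$(s^*-s)/b=\xi^w-Ah+O(\epsilon).$$

*Proof.* Fix $i$ and put $h^\pm=\bar h\pm3L\epsilon e_i$. These vectors are $\mathcal G$-measurable, and by (6) their norms are at most $2\rho$. Consider an item with $v_i>0$. If $i$ is a highest bidder at $h^-$, it is the only highest bidder at $h$. If it is a highest bidder at $h$, it is one at $h^+$. So for all admissible $h$ and $s$,
$$P^wf_i(h^-)\le e^{-h_i}s_i\le P^wf_i(h^+).$$
By (8), Lemma 4 applies to $f_i(h^\pm)-X_i$ and gives
$$P^wf_i(h^\pm)/b_i=e^{-h_i^\pm}s_i(y^*+h^\pm)/b_i-\xi_i^w+O(\epsilon).$$
By SMO,
$$s_i(y^*+h^\pm)/b_i=s_i^*/b_i+(Ah)_i+O(\epsilon).$$
Multiply by $e^{h_i}$, using $h_i-h_i^\pm=O(\epsilon)$ and $|(e^{h_i}-1)\xi_i^w|\le Cr^2$. Both bounds on $s_i/b_i$ then equal $s_i^*/b_i+(Ah)_i-\xi_i^w+O(\epsilon)$. A union bound over the $n\le e^\ell$ buyers completes the proof. ∎

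We use Lemma 5 for finitely many values of $L$, so one choice of $c_0$ suffices.

Next we define the clipping map of the true market. Put $\lambda=y^*+(b-s^*)/(Kb)$, so that $\min(\lambda,0)=y^*$. Let
$$\pi_i^*(x)=\begin{cases}x,& g_i^*<-\kappa/2,\\ \min(\lambda_i+x,0)-y_i^*,&|g_i^*|\le\kappa/2,\\ 0,&g_i^*>\kappa/2.\end{cases}$$
Each $\lambda_i$ has the sign of $g_i^*$, and $|\lambda_i|\ge|g_i^*|/K$. Therefore
$$y^*+\pi^*(u)=\min(\lambda+u,0)\quad\text{whenever }\|u\|\le\kappa/(2K).\tag{9}$$
Write $\xi=(P-P_t)X/b$ and $\xi^b=(P_t-P_t^b)X/b$.

**Proposition 1.** W.h.p.,
$$h^\gamma=h_{\pi^*}(\xi+O(\epsilon)),\qquad \|g^\gamma-g^*\|\le Cr,\qquad s_J^\gamma\ge b_J/4.$$
Moreover, let $\mathcal C$ be any of the four cones $\mathcal C^\pm(g^*,\kappa/2)$ and $\mathcal C^\pm(g^*,2\kappa)$, and let $\pi$ be the Euclidean projection onto it. Then w.h.p.,
$$h^b[\mathcal C]=h_\pi(\xi^b+O(\epsilon)).$$

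*Proof.* Since $J=\{i:g_i^*\le1/2\}$ and $2\kappa\le1/2$, all these projections are clipping maps.

*Step 1. Remove the contested items.* Let $\bar\xi^w=(P-P^w)(X1_{M^c})/b$, reset to zero if its norm exceeds $C_1r$. It is $\mathcal G$-measurable. By (7), (8) and Lemma 4, $\bar\xi^w=\xi^w+O(\epsilon)$ w.h.p. Write $\bar\xi$ for the case of unit weights, and put $\bar\xi^b=\bar\xi^W-\bar\xi$.

*Step 2. The observed market.* Put $\bar u=U_{\pi^*}(\bar\xi)$ and $\bar h=\pi^*(\bar u)$. Then $\|\bar u\|\le3C_1r$ and $\|\bar h\|\le2C_1r$. By (9), $\bar y=y^*+\bar h$ equals $\min(\lambda+\bar u,0)$. For $\bar s\in\partial\Phi_{P_t}(\bar y)$, Lemma 5 and (4) give
$$(b-\bar s)/b=K(\lambda-y^*)+K(\bar u-\bar h)+O(\epsilon)=K\max(\lambda+\bar u,0)+O(\epsilon).$$
Thus $\bar y$ satisfies the optimality conditions of the observed program exactly, for the budgets
$$c=\bar s+Kb\max(\lambda+\bar u,0)=b\,(1+O(\epsilon)).$$
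Lemma 1, applied in both directions, yields $\|h^\gamma-\bar h\|\le C\epsilon$. Lemma 5 with a larger $L$ now gives
$$(s^*-s^\gamma)/b=\xi-Ah^\gamma+O(\epsilon).\tag{10}$$
The right side has norm at most $Cr$, which proves the claims about $g^\gamma$ and $s^\gamma$.

Put $u=h^\gamma+(s^*-s^\gamma)/(Kb)$. Then $\|u\|\le Cr$ and $\lambda+u=y^\gamma+(b-s^\gamma)/(Kb)$. Complementary slackness gives $\min(\lambda+u,0)=y^\gamma$, so $h^\gamma=\pi^*(u)$ by (9). Together with (10), this is system (4) with $z=\xi+O(\epsilon)$.

*Step 3. The bootstrap market.* Put $\tilde u=U_\pi(\bar\xi^b)$ and $\tilde h=\pi(\tilde u)$. The vector $\bar h+\tilde h$ is $\mathcal G$-measurable and has norm at most $\rho$. Apply Lemma 5 at this vector with $w=W$, and subtract (10). For any fixed $L$ we get, w.h.p.,
$$(s^\gamma-s)/b=\xi^b-Ah+O(\epsilon)\quad\text{for }\|h-\tilde h\|\le L\epsilon,\ \ s\in\partial\Phi_{P_t^b}(y^\gamma+h).\tag{11}$$
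Take $h=\tilde h$. Since $\mathcal C$ is a product, $Kb(\tilde u-\tilde h)$ lies in its normal cone at $\tilde h$. So $\tilde h$ solves (2) with $s^\gamma$ replaced by
$$s+Kb(\tilde u-\tilde h)=s^\gamma+b\,O(\epsilon).$$
The coordinates outside $J$ are fixed, and $s_J^\gamma\ge b_J/4$. Lemma 1 therefore gives $\|h^b[\mathcal C]-\tilde h\|\le C\epsilon$.

In particular, the constraint $\|h\|\le1$ is slack. So there is a subgradient $s^b$ at $y^\gamma+h^b[\mathcal C]$ such that $s^\gamma-s^b$ lies in the normal cone of $\mathcal C$ at $h^b[\mathcal C]$. Then $u=h^b[\mathcal C]+(s^\gamma-s^b)/(Kb)$ satisfies $\pi(u)=h^b[\mathcal C]$. Equation (11) with a larger $L$ gives (4) with $z=\xi^b+O(\epsilon)$. ∎

### B.3 Gaussian Coupling

We now stop conditioning on $W$. We use the theorem of Komlós, Major and Tusnády (1975) in the following form. The empirical distribution function $F_t$ of $t$ independent uniform variables can be coupled with a Brownian bridge $\mathbb B$ so that
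$$\sup_{x\in[0,1]}|F_t(x)-x-t^{-1/2}\mathbb B(x)|\le C\log t/t$$
with probability at least $1-C/t$, where $C$ is absolute.

**Lemma 6.** On an extension of the probability space there are $Z,Z^b\sim\mathcal N(0,\Sigma)$, with $Z^b$ independent of the items, such that w.h.p. $\xi=Z+O(\epsilon)$ and $\xi^b=Z^b+O(\epsilon)$.

*Proof.* At most one coordinate of $X$ is nonzero. Order the outcomes first by winner and then by price. This represents $X$ in law as $\psi(V)$, where $V$ is uniform and each $\psi_i$ is monotone on an interval and zero elsewhere. Each $\psi_i$ has total variation at most $2$.

Integration by parts then couples $\xi$ with $Z=-t^{-1/2}\int\psi\,d\mathbb B/b$. The sup-norm error is at most $C\log t/m\le Cr^{3/2}$.

The same construction applies to $P_t$, conditionally on the items. It couples $\xi^b$ with $\hat\Sigma^{1/2}\zeta$, where $\hat\Sigma=t^{-1}\mathrm{Cov}_{P_t}(X/b)$ and $\zeta$ is standard normal and independent of the items. We have
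$$t\Sigma=\mathrm{Diag}(PX_i^2/b_i^2)-(PX/b)(PX/b)^\top,$$
and likewise for $\hat\Sigma$. Applying (7) to $X_i^2$ and $X_i$ gives, w.h.p.,
$$\|\hat\Sigma-\Sigma\|_{\rm op}\le\frac{Cr}{t\min_ib_i}+\frac{Cnr}{t}\le\frac{Cr}{m}.$$
For positive semidefinite matrices, $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm op}^2\le\|\hat\Sigma-\Sigma\|_{\rm op}$ (Bhatia, 1997, Theorem X.1.1). Put $Z^b=\Sigma^{1/2}\zeta$. Each coordinate of $\hat\Sigma^{1/2}\zeta-Z^b$ is conditionally a centered Gaussian with variance at most $Cr/m$. So w.h.p. its sup norm is at most $C\sqrt{r\ell/m}=Cr^{3/2}$. ∎

It remains to handle the data-dependent cones. W.h.p., $\|g^\gamma-g^*\|\le\kappa/2$. Consider the sequence
$$\mathcal C^\pm(g^*,\kappa/2),\qquad\mathcal C^\pm(g^\gamma,\kappa),\qquad\mathcal C^\pm(g^*,2\kappa).$$
At each step, every factor either stays the same or becomes $\mathbb R_\pm$. Changing a factor to $\mathbb R_-$ weakly lowers both its endpoints, and changing it to $\mathbb R_+$ weakly raises them. Lemma 1 with $\eta=0$ gives
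$$h^b[\mathcal C^-(g^*,2\kappa)]\le h^b\le h^b[\mathcal C^-(g^*,\kappa/2)],$$
$$h^b[\mathcal C^+(g^*,\kappa/2)]\le h^{b+}\le h^b[\mathcal C^+(g^*,2\kappa)].$$

Each coordinate of a clipping map lies between $\min(x,0)$ and $\max(x,0)$. So $\pi^*$ lies between the projections onto $\mathcal C^-(g^*,\kappa/2)$ and $\mathcal C^+(g^*,\kappa/2)$. Let $\pi^\pm$ be the projections onto $\mathcal C^\pm(g^*,2\kappa)$.

Combine these facts with Proposition 1 and Lemmas 2 and 6. We obtain an event $E$ of probability at least $1-Ce^{-\ell}$ on which all the preceding conclusions hold, $\|Z\|,\|Z^b\|\le Cr$, and, with $\eta=C\epsilon$,
$$\begin{aligned}h_{\pi^*}(Z-\eta)&\le h^\gamma\le h_{\pi^*}(Z+\eta),\\ h_{\pi^-}(Z^b-\eta)&\le h^b\le h_{\pi^*}(Z^b+\eta),\\ h_{\pi^*}(Z^b-\eta)&\le h^{b+}\le h_{\pi^+}(Z^b+\eta).\end{aligned}\tag{12}$$

### B.4 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $\ell=\log t$, and note that $\Delta\ge t^{-1/4}$. If (6) fails, then $\Delta$ is bounded below by a constant depending on $K$, and the claim is trivial. So assume (6), which also gives $n\le t$. By Markov's inequality, with probability at least $1-C/\sqrt t$,
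$$\mathbb P^b(E^c)\le t^{-1/2}.\tag{13}$$

The maps $\pi^-$ and $\pi^*$ agree outside $N$. Let $\pi^0$ agree with them there and vanish on $N$. Take $\pi\in\{\pi^-,\pi^*\}$ and $h=h_\pi(z)$. Define
$$a_i=-\sum_{j\in N}A_{ij}h_j\ \text{ for }i\in J\setminus N,\qquad a_i=0\ \text{ otherwise}.$$
Let $h^0$ be $h$ with its $N$-coordinates set to zero. Then $h^0=\pi^0((z+a)/K+\Gamma h^0)$. Hence $h^0=h_{\pi^0}(z+a)$, and $\|a\|\le2\chi\|z\|$.

Put $\eta'=C(\epsilon+\chi r)$. By (12), on $E$ and in the coordinates outside $N$, the vector $h^\gamma$ lies between $h_{\pi^0}(Z-\eta')$ and $h_{\pi^0}(Z+\eta')$. The same holds for $h^b$ with $Z^b$ in place of $Z$.

Given a rectangle $R$ in these coordinates, apply Lemma 3 to its two orthants. Since $Z^b$ is independent of the items,
$$\big|\mathbb P^b(h^b_{N^c}\in R)-\mathbb P(h_{\pi^0}(Z)_{N^c}\in R)\big|\le C\eta'\sqrt{m\log t}/\sigma+\mathbb P^b(E^c).$$
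The same bound holds for $\mathbb P(h^\gamma_{N^c}\in R)$, with last term $\mathbb P(E^c)\le C/t$. The event $E$ does not depend on $R$, and
$$\eta'\sqrt{m\log t}/\sigma=C(\Delta+\chi\log t/\sigma).$$
The triangle inequality and (13) give the first claim. In the special case, $\chi=0$ and $m\ge t/(Kn)$, which gives (3). ∎

*Proof of Corollary 1.* Here $m$ is proportional to $t$, and SMO holds with $\omega(0+)=0$. Let $\ell\to\infty$ slowly enough that $\sqrt t\,\epsilon\to0$. For large $t$, condition (6) holds and $N=\emptyset$. Moreover $\pi^*=\pi^-$ is then the projection onto a fixed cone, so $h_{\pi^*}$ is positively homogeneous. By (12) and Lemma 2,
$$\sqrt t\,h^\gamma=h_{\pi^*}(\sqrt tZ)+o_p(1),\qquad\sqrt t\,h^b=h_{\pi^*}(\sqrt tZ^b)+o_p(1).$$
Exponentiating gives
$$\sqrt t(\beta^\gamma-\beta^*)=\beta^*h_{\pi^*}(\sqrt tZ)+o_p(1),\qquad\sqrt t(\beta^b-\beta^\gamma)=\beta^*h_{\pi^*}(\sqrt tZ^b)+o_p(1).$$
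Both $\sqrt tZ$ and $\sqrt tZ^b$ have the fixed law $\mathcal N(0,\mathrm{Cov}(X/b))$, and the second is independent of the items. The conditional bounded Lipschitz distance therefore tends to zero in mean. ∎

### B.5 Proof of Theorem 2

All constants in this proof are absolute, and $n$ is large. Put
$$d=n-1,\qquad\mu=\frac t{2d},\qquad j=\lceil\sqrt n\rceil,\qquad w=\Big(\frac{\log n}{\mu}\Big)^{1/(2\nu+1)}.$$
Then $\frac12\log^2n\le\mu\le n$. So $w\to0$ and $w^\nu\ge n^{-1/3}$.

*Step 1. Choose a threshold.* For $x\in[0,1/8]$, let
$$k(x)=\lceil\mu e^{-x}\rceil,\qquad q(x)=\mathbb P\big(\mathrm{Poi}(\mu(1+x))<k(x)\big).$$
The Poisson mean exceeds $k(x)-1$ by an amount between $\mu x$ and $2\mu x+1$. Stirling's formula and Chernoff's bound give
$$ce^{-C\mu x^2}\le q(x)\le e^{-c\mu x^2}.$$
The function $q$ is nonincreasing and right-continuous. At a jump it falls by a factor of at most $3$, because $\mu(1+x)/k(x)\le2$.

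Fix the smallest $x$ with $q(x)\le1/j$, and write $k=k(x)$ and $q=q(x)$. Then $1/(3j)\le q\le1/j$, so $\mu x^2\asymp\log n$. Since $\nu\ge1/2$, we have $x\le Dw$ for an absolute constant $D$.

*Step 2. Construct the markets.* Fix a smooth, compactly supported $\psi$ with $\psi(u)=u$ on $[0,D]$. Let $a\in(0,1]$ be a small constant, chosen in Step 4. For $S\subset[d]$, an item has a uniformly random type $i\in[d]$ and a mark $V\in[-2,0]$ with distribution function
$$F_i(u)=\tfrac12\Big\{u+2+1_{\{i\in S\}}\,aw^{1+\nu}\psi\Big(\frac{u+1}{w}\Big)\Big\}.$$
Buyer $i$ values the item at $1$, buyer $n$ at $e^V$, and all others at $0$. The budgets are $b_i=1/(2ed)$ for $i\le d$, and $b_n=2$.

Buyer $n$ is never paced. Near $(-1,\dots,-1,0)$ the population payments are
$$s_i(y)=\frac{e^{y_i}F_i(y_i-y_n)}{d}\quad(i\le d),\qquad s_n(y)=\frac{e^{y_n}}d\sum_{i\le d}\int_{y_i-y_n}^0e^u\,dF_i(u).$$
Since $F_i(-1)=1/2$, this point is $y^*$. Thus $g_i^*=-1$ for $i\le d$, $g_n^*\ge3/4$, and $J=[d]$.

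The densities $F_i'$ are bounded and $\nu$-Hölder with absolute constants, which gives SMO. Also,
$$t\Sigma_{JJ}=2dI-\mathbf 1\mathbf 1^\top\succeq dI,\qquad m=t/(2ed),$$
which gives VAR. So all these markets belong to $\mathcal M_\nu(n,K)$ for an absolute $K$.

*Step 3. Separate the laws.* With $y_n^\gamma=0$, the observed program separates across the buyers $i\le d$. Let $Y_i$ count the items of type $i$ with $V\le x-1$. The right derivative of buyer $i$'s objective at $x-1$ is $e^{x-1}Y_i/t-b_i$. Hence $h_i^\gamma\le x$ if and only if $Y_i\ge k$.

Suppose $|S\setminus S'|\ge j$, and choose $T\subset S\setminus S'$ of size $j$. For $i\in T$, the mean of $Y_i$ is $\mu(1+x)$ under $S'$ and $\mu(1+x+aw^\nu x)$ under $S$.

The total variation distance between $\mathrm{Bin}(t,p)$ and $\mathrm{Poi}(tp)$ is at most $p$ (Barbour and Hall, 1984). Apply this to $\sum_{i\in T}Y_i$ and split the total multinomially. Under either market, $(Y_i)_{i\in T}$ is then within total variation $j/d$ of independent Poisson variables with the same means.

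For $z\ge\mu(1+x)$, comparison with a geometric series gives
$$-\frac{\partial}{\partial z}\log\mathbb P(\mathrm{Poi}(z)<k)=\frac{\mathbb P(\mathrm{Poi}(z)=k-1)}{\mathbb P(\mathrm{Poi}(z)\le k-1)}\ge1-\frac{k-1}z\ge\frac x2.$$
So the Poisson lower-tail probability $q'$ under $S$ satisfies $q'\le q\exp(-a\mu w^\nu x^2/2)$. Therefore
$$(1-q')^j-(1-q)^j\ge j(q-q')(1-q)^{j-1}\ge\frac{1-q'/q}{3e}\ge ca\min\{1,w^\nu\log n\}.$$
The Poisson approximation error $2j/d=O(n^{-1/2})$ is negligible in comparison. Using the rectangle $\{h:h_i\le x\text{ for }i\in T\}$, the two laws of $h^\gamma$ are at $d_{\mathcal R}$-distance at least
$$\delta=\tfrac12ca\min\{1,w^\nu\log n\}.$$

*Step 4. Apply Fano's inequality.* Greedy selection gives a family $\mathcal S$ of $2j$-subsets of $[d]$ with $|S\setminus S'|\ge j$ for distinct members, and
$$|\mathcal S|\ge\frac{\binom d{2j}}{\binom{2j}j\binom dj}\ge\Big(\frac d{16ej}\Big)^j.$$
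Hence $\log|\mathcal S|\ge\frac14j\log n$. Let $P_S$ be the item distribution for $S$. Bounding Kullback–Leibler divergence by chi-square divergence gives
$$\mathrm{KL}(P_S^{\otimes t}\,\|\,P_\emptyset^{\otimes t})\le\frac{tj}{d}\,a^2w^{2\nu+1}\int(\psi')^2=2a^2j\log n\int(\psi')^2.$$
By Fano's inequality, any rule for identifying $S\in\mathcal S$ has worst-case error probability at least $1-(\max_S\mathrm{KL}+\log2)/\log|\mathcal S|$. For small $a$, this is at least $1/2$. An estimate within $\delta/2$ of the true law identifies $S$ by minimum distance, so the theorem follows. ∎

### B.6 Proof of Theorem 3 and Corollary 2

Take $\ell=\log t$. As in App B.4, we may assume (6).

*Proof of Theorem 3.* Let $G$ be the distribution function of $\|h_{\pi^*}(Z)\|$. By (12) and Lemma 3,
$$\sup_x|\mathbb P(\|h^\gamma\|\le x)-G(x)|\le C\Delta.\tag{14}$$
On $E$, the inequality $T^b\le x$ implies $h_{\pi^*}(Z^b+\eta)\ge-x$ and $h_{\pi^*}(Z^b-\eta)\le x$. Apply Lemma 3 to the orthants $\{h\ge-x\}$ and $\{h\le x\}$. Whenever (13) holds, we get
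$$\mathbb P^b(T^b\le x)\le G(x)+C\Delta\quad\text{for all }x.$$
So with probability at least $1-C/\sqrt t$, the value $\hat c$ is at least the deterministic $(1-\alpha-C\Delta)$-quantile of $G$. Together with (14), this proves the coverage bound. If that level is not positive, the bound is trivial.

By (12), $T^b\le Cr$ on $E$. So (13) implies $\hat c\le Cr$ when $\alpha\ge t^{-1/2}$.

Finally, suppose $\min_i|g_i^*|>2\kappa$. Then $\pi^-=\pi^*=\pi^+$. By (12) and Lemma 3, $|\mathbb P^b(T^b\le x)-G(x)|\le C\Delta$ for all $x$ whenever (13) holds. The map $h_{\pi^*}$ is now linear. If some buyer is paced, then (5) and VAR show that the Gaussian vector $h_{\pi^*}(Z)$ is nonzero, so $G$ is continuous. Under (13), $\hat c$ is at most the $(1-\alpha+C\Delta)$-quantile of $G$, provided this level is below $1$. The upper bound follows from (14), and it is trivial otherwise. ∎

*Proof of Corollary 2.* In the first case, on $E$ we have $\mathcal C^-(g^\gamma,\kappa)=\mathcal C^-(g^*,2\kappa)$, and no buyer is borderline. Let $s^b$ be the subgradient from Step 3 of Proposition 1.

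A paced buyer has $s_i^b=s_i^\gamma=b_i$ and $y_i^\gamma+h_i^b\le-\kappa+Cr<0$. Any other buyer has $y_i^\gamma+h_i^b=0$ and, by (11), $s_i^b\le(1-\kappa+Cr)b_i<b_i$. So on $E$, the vector $y^\gamma+h^b$ is the FPPE of the resampled market with the original budgets. The proof of Theorem 1 then applies unchanged.

In the second case, the limit LFM is an FPPE with $g^*\le-1$. On $E$, the constraints are slack at both $y^\gamma$ and $y^\gamma+h^b$. These vectors are therefore the observed and the resampled LFM equilibria, and the same argument applies. ∎
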